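# Spurious Local Minima and a Sharp Bound on Their Loss in an Idealized Model of Turbulence Profiling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the local minima of the least-squares problem by which adaptive optics systems identify atmospheric layers from slope covariances. The unknowns are the layer strengths and either the winds or the altitudes. We assume point sensors, noise-free data and a known total strength. The von Kármán outer scale and the uniformly weighted fitting window are large compared with the layer displacements. We first show that adding layers to the model does not remove spurious local minima. One fixed three-layer atmosphere admits, for every $m\ge3$, a local minimizer with $m$ distinct layers of positive strength whose loss is bounded below independently of $m$. We then show that such a minimizer must contain a strong layer. For finitely many separated true layers, every local minimizer with displacements in a fixed disc has loss at most $C\varepsilon^2$, where $\varepsilon$ is the largest model strength and $C$ depends only on the separation. This order is optimal. The main tool is a balayage lemma for finite point sets whose constants do not depend on the number of points.**

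***Index Terms*—Nonlinear least squares, Spurious local minima, Adaptive optics, Turbulence profiling, Energy distance.**

## I. Introduction

Tomographic adaptive optics relies on an estimate of the strength and motion of each turbulent layer. This estimate comes from fitting a layered model to the covariance of measured wavefront slopes [2]. Hong et al. [1] made the fit fast with a Stochastic Levenberg-Marquardt (SLM) method. They point out that the objective is nonconvex, and they test two initializations. The classical Levenberg-Marquardt (LM) method reaches a Strehl ratio of 0.203 from one and 0.214 from the other. We have found no analysis of the local minima of this objective.

In this paper, we ask how bad a local minimum can be, and whether a model with more layers than the atmosphere is safe from bad ones. We answer both questions in the idealized model of Section II, which has point sensors, exact data, a known total strength, and a large outer scale and window. The quantity that decides the matter is the strength of the strongest model layer.

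Our contributions are the following:

- We give a three-layer atmosphere that traps models of every size $m\ge3$. No model layer is empty or duplicated, yet one true layer is missed entirely.
- For separated true layers and bounded displacements, we bound the loss at every local minimizer by a constant times the square of the largest model strength.
- We show that this order is optimal. For infinite outer scale and window, we also find the sharp dependence of the profile error on the number of true layers.

Section II defines the problem and reviews related work. Section III contains the results. Section IV interprets them for the astronomy application, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Statement and Related Work

### Problem Statement

Let $\Gamma(r)\in\mathbb R^{2\times2}$ be the covariance of the wavefront gradients at two points separated by $r\in\mathbb R^2$, for a von Kármán layer of unit strength and outer scale $2\pi L$. Up to a constant, its Fourier transform is

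$$\widehat\Gamma(\xi)=\xi\xi^\top\,(|\xi|^2+L^{-2})^{-11/6}.$$

Consider two sensors with angular separation $\vartheta\in\mathbb R^2$, looking at sources at infinity and read with a time lag $\tau$. Under frozen flow, a layer with strength $a$, altitude $h$ and wind vector $v$ contributes $a\,\Gamma(r-x)$ to their covariance. Here $x=h\vartheta+\tau v$ is the *displacement* of the layer.

The atmosphere has $k$ layers with strengths $b_i>0$ and distinct displacements $y_i$. The model has $m$ layers with strengths $a_j\ge0$ and displacements $x_j$. We normalize $\sum_ja_j=\sum_ib_i=1$ and minimize

$$f=\frac{c_0}{2}\int_{\mathbb R^2}w(r)\,\Big|\sum_{j=1}^m a_j\Gamma(r-x_j)-\sum_{i=1}^k b_i\Gamma(r-y_i)\Big|^2dr. \tag{1}$$

Here $|\cdot|$ is the Euclidean or Frobenius norm, and $c_0$ is a normalization fixed in Lemma 1. The window satisfies $0\le w\le1$, with $w(r)=1$ for $|r|\le D$. We put

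$$\zeta=L^{-1/3}+D^{-1/3}$$

and always assume $\zeta\le1/2$. The case $L=D=\infty$, where $\zeta=0$, is the *Kolmogorov limit*.

There are two settings. In the *wind problem*, $\tau\ne0$, the altitudes are given, and each $x_j$ ranges over the plane. In the *altitude problem*, $\tau=0$, and all displacements lie on one line through the origin, along which each $x_j$ is free. Unless stated otherwise, the results hold in both.

### A. State of the Art on Local Minima of Kernel Fits

In the Kolmogorov limit, (1) turns out to be the energy distance [3] with exponent $4/3$. This is a maximum mean discrepancy (MMD), so the closest results come from that literature.

Boufadène and Vialard [4] exclude spurious local minima in the space of measures for the Coulomb kernel. Chizat et al. [5] prove local convergence of gradient flows for smoother Riesz kernels and regular positive densities. For energy kernels, Rosenzweig, Slepčev and Wang [6] prove a rigidity theorem for absolutely continuous critical points, and they construct polygonal saddle points of the particle energy.

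With finitely many particles, Colasanto et al. [7] obtain sharp rates for best approximations. Chen et al. [8] analyze stationary point sets for differentiable kernels. Logarajah, Knoblauch and Sharrock [9] show that $m\ge k$ particles with relaxed weights leave no spurious local minima when the kernel is extended totally positive. For ReLU networks, Safran and Shamir [10] find spurious minima and observe that they become rare under mild overparameterization.

These works do not bound the loss at all local minimizers for a power kernel and an atomic target. Theorem 2 does so at the optimal order. Theorem 1 shows that, for our kernel and nonnegative weights, no condition on $m$ can play the role of $m\ge k$ in [9].

Our proofs borrow three classical ideas. Taking the Laplacian of a stability condition is Earnshaw's argument. Sweeping a function onto a set by a quadratic minimization is Gauss's method of balayage, which underlies the domination principle for Riesz potentials [11]. Lemma 5 rests on a localized virial identity. The domination principle does not apply to point masses, and Lemmas 2 and 3 supply a replacement.

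### B. Covariance Fitting in Astronomy

Profiling from slope covariances is the basis of SLODAR [12] and of Learn and Apply [2]. Later work addresses its cost and accuracy [1], [13] and the case of an unknown spectrum [14]. With the displacements fixed, the fit is linear in the strengths. Nonconvexity appears once the displacements are unknown, as the winds are in [1].

## III. Local Minima with Free and with Capped Strengths

We write $B_r$ for the closed disc of radius $r$ about the origin. Constants $c,C>0$ are absolute unless they carry a subscript. Set

$$\mu=\sum_ja_j\delta_{x_j},\qquad \nu=\sum_ib_i\delta_{y_i},\qquad \sigma=\mu-\nu .$$

For a finitely supported signed measure $\omega$ of total mass zero, define

$$P_\omega(x)=-\int|x-y|^{4/3}\,d\omega(y),\qquad \|\omega\|^2=\int P_\omega\,d\omega=c_1\int|\widehat\omega(\xi)|^2|\xi|^{-10/3}\,d\xi .$$

The last equality follows from $|x|^{4/3}=c_1\int(1-\cos x\cdot\xi)\,|\xi|^{-10/3}d\xi$. The associated inner product is $\int P_\omega\,d\omega'$, and $\|\delta_x-\delta_y\|^2=2|x-y|^{4/3}$. The Cauchy-Schwarz inequality in Fourier space gives

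$$\Big|\int\psi\,d\omega\Big|\le C\|\psi\|_{W^{2,2}(\mathbb R^2)}\|\omega\|. \tag{2}$$

By scaling, a standard smooth bump $\psi$ of height one and radius $r$ satisfies

$$\Big|\int\psi\,d\omega\Big|\le Cr^{-2/3}\|\omega\|. \tag{3}$$

We measure the error in the profile itself by

$$\eta=\sup\Big\{\Big|\int\psi\,d\sigma\Big|:\ \|\psi\|_{C^2(B_2)}\le1\Big\}.$$

The upper bounds use the following assumptions.

**Assumption 1.** *(Bounded displacements) All $x_j$ and $y_i$ lie in $B_1$.*

**Assumption 2.** *(Capped strengths) $a_j\le\varepsilon$ for all $j$.*

**Assumption 3.** *(Local optimality) Each $x_j$ is a local minimizer of $f$ when all other variables are frozen. The disc $B_1$ is not imposed as a constraint here.*

**Assumption 4.** *(Separation) $|y_i-y_{i'}|\ge\rho$ for $i\ne i'$, where $0<\rho\le1$.*

Assumption 3 holds at any local minimizer, whether the strengths are free, capped or fixed.

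**Lemma 1.** *(Reduction to an energy distance) For a suitable absolute constant $c_0$,*

$$2f=\|\sigma\|^2-Q(\sigma,\sigma),$$

*where $Q$ is a positive semidefinite symmetric bilinear form. Moreover, $Q(\sigma,\omega)=\int H\,d\omega$ for a function $H$, depending on $\sigma$, with*

$$\|H\|_{C^2(B_4)}+\|\nabla^3H\|_{L^2(B_4)}\le C\zeta\|\sigma\|. \tag{4}$$

*Proof.* See Appendix C. □

Applying (2) to a cutoff of $H$ gives $Q(\sigma,\sigma)\le C\zeta\|\sigma\|^2$ when $\sigma$ is supported in $B_2$. For such $\sigma$, and for $\zeta$ below an absolute constant $\zeta_0$, we therefore have

$$\tfrac14\|\sigma\|^2\le f\le\tfrac12\|\sigma\|^2. \tag{5}$$

Replacing $\mu$ by $\mu+\omega$ changes $f$ by

$$\int(P_\sigma-H)\,d\omega+\tfrac12\|\omega\|^2-\tfrac12Q(\omega,\omega). \tag{6}$$

**Lemma 2.** *(Bounded kernel) There are an absolute constant $\Lambda\ge1$ and positive functions $K_\ell\in C^2(\mathbb R^2)$, $0<\ell\le1$, with $K_\ell(x)=|x|^{-2/3}$ for $|x|\ge\ell$, such that whenever $|h|\le|x|\le3$,*

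$$K_\ell(x)+h\cdot\nabla K_\ell(x)-3|h|^2\Delta K_\ell(x)+\frac{|h|^2}{27}K_\ell(x)\le\min\big\{|x+h|^{-2/3},\ \Lambda\ell^{-2/3}\big\}.$$

*Proof.* See Appendix D. □

**Lemma 3.** *(Discrete balayage) Let $x_1,\dots,x_n\in B_1$ be distinct, and let $\ell_j\in(0,1]$. Define a symmetric matrix $M$ by*

$$M_{jl}=|x_j-x_l|^{-2/3}\quad(j\ne l),\qquad M_{jj}=\Lambda\ell_j^{-2/3}.$$

*Let $\phi=1+\psi$, where $\psi\in C^2(\mathbb R^2)$ is supported in $B_2$, and both $|\psi|$ and the operator norm of $\nabla^2\psi$ are at most $10^{-3}$. Then there is a vector $e\ge0$ with $\sum_je_j\le C$ such that*

$$(Me)_j\ge\phi(x_j)\ \text{ for all } j,\qquad F(x):=\sum_le_lK_{\ell_l}(x-x_l)\le\phi(x)\ \text{ for all } x.$$

*Proof.* Let $e$ minimize $\frac12e^\top Me-\sum_je_j\phi(x_j)$ over $e\ge0$. A minimizer exists because all entries of $M$ are positive. The optimality conditions give $(Me)_j\ge\phi(x_j)$, with equality when $e_j>0$.

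Suppose that $F-\phi$ is positive somewhere. It tends to $-1$ at infinity, so it has a positive maximum at some point $x^*$. There $\nabla F=\nabla\phi$ and $\Delta F\le\Delta\phi$. Outside $B_2$ we have $\Delta F>0=\Delta\phi$, because $\Delta|x|^{-2/3}=\frac49|x|^{-8/3}$. Hence $x^*\in B_2$.

Among the points with $e_j>0$, let $x_j$ be nearest to $x^*$, and put $h=x_j-x^*$. For each $l$ with $e_l>0$, apply Lemma 2 with this $h$ and with $x=x^*-x_l$. Its right side is at most $M_{jl}$. Summing with weights $e_l$ gives

$$\begin{aligned}\phi(x_j)=(Me)_j&\ge F(x^*)+h\cdot\nabla F(x^*)-3|h|^2\Delta F(x^*)+\tfrac1{27}|h|^2F(x^*)\\&>\phi(x^*)+h\cdot\nabla\phi(x^*)+\big(\tfrac{0.999}{27}-0.006\big)|h|^2 .\end{aligned}$$

This contradicts Taylor's theorem, whose remainder is at most $0.0005|h|^2$. Thus $F\le\phi$. Evaluating at a point with $|x|=2$ gives $3^{-2/3}\sum_je_j\le1$. □

**Lemma 4.** *Let Assumptions 1, 2 and 3 hold. Then $\eta\le C(k\varepsilon+\zeta\|\sigma\|)$.*

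*Proof.* Discard the layers with $a_j=0$. Take $\omega=a_j(\delta_x-\delta_{x_j})$ in (6). Since $Q\ge0$, the change in $f$ is at most $a_j\,(G_j(x)-G_j(x_j))$, where

$$G_j(x)=\sum_ib_i|x-y_i|^{4/3}-\sum_{l\ne j}a_l|x-x_l|^{4/3}-H(x).$$

So $x_j$ is a local minimizer of $G_j$. Near $x_j$, this function is a $C^2$ function plus $(a_j-\sigma(\{x_j\}))|x-x_j|^{4/3}$. A negative coefficient would rule out a local minimum, so $\sigma(\{x_j\})\le a_j$.

This has two consequences. First, $b_i':=b_i-\mu(\{y_i\})\ge-\varepsilon$ for every $i$. Second, the points $x_j$ with $j\in I:=\{j:\ x_j\notin\operatorname{supp}\nu\}$ are distinct.

For $j\in I$, the function $G_j$ is $C^2$ near $x_j$. In the wind problem its Laplacian at $x_j$ is nonnegative, and in the altitude problem its second derivative along the line is. These operators send $|x|^{4/3}$ to $\frac{16}9|x|^{-2/3}$ and $\frac49|x|^{-2/3}$ respectively. In both cases (4) yields

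$$\sum_{l\in I\setminus\{j\}}a_l|x_j-x_l|^{-2/3}\le\sum_ib_i'|x_j-y_i|^{-2/3}+C\zeta\|\sigma\|.$$

Apply Lemma 3 to the points $(x_j)_{j\in I}$, with $\ell_j=\frac12\min_i|x_j-y_i|$ and any admissible $\phi=1+\psi$. The diagonal term obeys $M_{jj}a_j\le2\Lambda\varepsilon\sum_i|x_j-y_i|^{-2/3}$. Writing $a=(a_j)_{j\in I}$, we get

$$(Ma)_j\le\sum_i(b_i'+2\Lambda\varepsilon)\,|x_j-y_i|^{-2/3}+C\zeta\|\sigma\|.$$

The coefficients $b_i'+2\Lambda\varepsilon$ are nonnegative. Also $\sum_je_j|x_j-y_i|^{-2/3}=F(y_i)\le\phi(y_i)$, because $|x_j-y_i|\ge\ell_j$. Therefore

$$\sum_{j\in I}a_j\phi(x_j)\le a^\top Me\le\sum_i(b_i'+2\Lambda\varepsilon)\,\phi(y_i)+C\zeta\|\sigma\|.$$

The inequality between the outer terms also holds when $I$ is empty. Since $\sigma$ has mass zero, it gives

$$\int\psi\,d\sigma=\int\phi\,d\sigma\le C(k\varepsilon+\zeta\|\sigma\|).$$

Any test function in the definition of $\eta$ becomes admissible after multiplication by a cutoff equal to one on $B_1$ and by a small constant of either sign. □

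**Lemma 5.** *Let Assumptions 1, 3 and 4 hold. Then $\|\sigma\|^2\le C_\rho(\eta^2+\zeta\|\sigma\|^2)$.*

*Proof.* Let $\chi_i$ be a smooth cutoff that equals one within distance $\rho/3$ of $y_i$ and vanishes beyond $\rho/2$. Put $V(x)=\sum_i\chi_i(x)(x-y_i)$. This field vanishes at every $y_i$, and in the altitude problem it is tangent to the line. The first-order condition for $G_j$ gives $V\cdot\nabla(P_\sigma-H)=0$ at every atom of $\mu$. Hence, by (2) and (4),

$$\int V\cdot\nabla P_\sigma\,d\sigma=\int V\cdot\nabla H\,d\sigma\le C_\rho\zeta\|\sigma\|^2.$$

Set $Z(x)=V(x)-x$ and

$$R(x,x')=(Z(x)-Z(x'))\cdot(x-x')\,|x-x'|^{-2/3},\qquad R(x,x)=0.$$

Symmetrizing in $x$ and $x'$ gives

$$\int V\cdot\nabla P_\sigma\,d\sigma=\tfrac23\|\sigma\|^2-\tfrac23\iint R\,d\sigma\,d\sigma .$$

It remains to bound the double integral by $C_\rho\eta^2$. Use a cutoff in $x-x'$ to write $R=R_1+R_2$, where $R_1$ vanishes for $|x-x'|\ge\rho/6$ and $R_2$ is smooth. The function $x\mapsto\int R_2(x,x')\,d\sigma(x')$ has $C^2(B_2)$ norm at most $C_\rho\eta$. Its integral against $\sigma$ is therefore at most $C_\rho\eta^2$.

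Let $O$ be the set of points of $B_1$ farther than $\rho/6$ from every $y_i$. Since $Z$ is constant within $\rho/3$ of each $y_i$, the bounded function $R_1$ contributes only on $O\times O$. On $O$ we have $\sigma=\mu$. A nonnegative test function that vanishes at every $y_i$ and equals one on $O$ gives

$$\mu(O)\le C_\rho\eta. \tag{7}$$

So $R_1$ also contributes at most $C_\rho\eta^2$. □

**Theorem 1.** *(Traps for every model size) There are constants $c,\zeta_1>0$ and an atmosphere of three collinear layers in $B_1$ with the following property. For every $\zeta\le\zeta_1$ and every $m\ge3$, problem (1) has a local minimizer, jointly in all strengths and displacements, such that:*

1. *all $m$ strengths are positive;*
2. *the $m$ displacements are distinct and lie in $B_1$;*
3. *no displacement is within $1/4$ of $y_3$, and $f\ge c$.*

*Proof.* See Appendix A. □

The global minimum in Theorem 1 is zero, so all these minimizers are spurious.

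**Theorem 2.** *(Loss at a local minimizer) Let Assumptions 1, 2 and 3 hold.*

1. *There are $\zeta_\rho,C_\rho>0$, depending only on $\rho$, such that Assumption 4 and $\zeta\le\zeta_\rho$ imply*
$$f\le C_\rho\,\varepsilon^2\qquad\text{and}\qquad\eta\le C_\rho\,\varepsilon .$$
2. *In the Kolmogorov limit, $\eta\le Ck\varepsilon$ with no separation assumption.*

*Proof.* Part 2 is Lemma 4 with $\zeta=0$. For part 1, Lemmas 4 and 5 give

$$\|\sigma\|^2\le C_\rho\big(k^2\varepsilon^2+\zeta\|\sigma\|^2\big).$$

For small $\zeta$ the last term is absorbed on the left. Separation gives $k\le C\rho^{-2}$, so $\|\sigma\|\le C_\rho\varepsilon$. Now use $f\le\frac12\|\sigma\|^2$ and Lemma 4. □

**Corollary 1.** *Under the hypotheses of Theorem 2(1), let $A_i=\{j:\ |x_j-y_i|\le\rho/3\}$. Then, for every $i$,*

$$\Big|\sum_{j\in A_i}a_j-b_i\Big|\le C_\rho\varepsilon,\qquad\Big|\sum_{j\in A_i}a_j(x_j-y_i)\Big|\le C_\rho\varepsilon.$$

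*In particular, if all $a_j=1/m$, then $A_i$ has $mb_i$ elements up to an error of at most $C_\rho$.*

*Proof.* Test $\sigma$ against $\chi_i$ and $(x-y_i)\chi_i$. Use (7) for the model layers outside $A_i$. □

**Theorem 3.** *(Sharpness) Fix all strengths at $a_j=\varepsilon=1/m$.*

1. *Let $k=2$, $b_1=b_2=1/2$, $|y_1-y_2|=1$ and $\zeta\le\zeta_0$. If $m$ is odd, every model satisfying Assumption 1 has $f\ge c\varepsilon^2$.*
2. *Consider the wind problem in the Kolmogorov limit. For every odd $k$ with $5\le k\le2m+1$, some $k$-layer atmosphere has a strict local minimizer that satisfies Assumption 1, with $\eta\ge ck\varepsilon$ and $f\ge c(k\varepsilon)^2$.*

*Proof.* See Appendix B. □

By part 1, even global minimization cannot guarantee a better order than Theorem 2 gives for every local minimizer with equal strengths. By part 2, the factor $k$ in Theorem 2(2) is necessary.

## IV. Astronomy Application

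Theorem 1 shows that spare layers do not by themselves make the fit reliable. In its example, $m-1$ model layers gather around one true layer. The remaining model layer is strong and sits next to the second true layer, and the faint third layer is never found.

Theorem 2 shows that a strong layer is essential to any such failure. Under its hypotheses, a local minimizer with loss $f$ has a layer of strength at least $\sqrt{f/C_\rho}$. This suggests adding the box constraint $a_j\le\varepsilon$ to the solver. The exact profile stays feasible when $m\ge k+1/\varepsilon$, since a true layer can be shared among coincident model layers. By Corollary 1, every local minimizer in the disc then detects each true layer stronger than $C_\rho\varepsilon$.

**Remark 1.** The proofs use (1) only through Lemma 1, whose conclusion is preserved under convex combinations. The results therefore extend to sums of covariance blocks whose displacements differ by fixed rotations and scale factors, provided $\zeta$ is small for each block. This covers the altitude problem for any number of sensors, and the wind problem for one sensor with several time lags.

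Several features of the instrument model in [1] are not covered. These are averaging over finite sub-apertures, noise, the unequal redundancy of baselines within the window, and the joint fit of winds to sensor pairs with different separations. The results concern the objective, and they do not assert that LM or SLM converges to a local minimizer. The constants have not been optimized.

## V. Conclusion

We analyzed the local minima of an idealized layered covariance fit with large outer scale and window. With free strengths, three true layers create spurious minima for every model size $m\ge3$. With strengths at most $\varepsilon$, separated true layers and bounded displacements, every local minimum has loss $O(\varepsilon^2)$, and this order is optimal. It remains open whether two true layers can produce traps as in Theorem 1, and how the bound changes for finite sub-apertures.

## References

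[1] Y. Hong, E. Bergou, N. Doucet, H. Zhang, J. Cranney, H. Ltaief, D. Gratadour, F. Rigaut, and D. Keyes, "Stochastic Levenberg-Marquardt for solving optimization problems on hardware accelerators," preprint.

[2] F. Vidal, E. Gendron, and G. Rousset, "Tomography approach for multi-object adaptive optics," *J. Opt. Soc. Am. A*, vol. 27, no. 11, 2010.

[3] G. J. Székely and M. L. Rizzo, "Energy statistics: A class of statistics based on distances," *J. Statist. Plann. Inference*, vol. 143, 2013.

[4] S. Boufadène and F.-X. Vialard, "On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy," arXiv:2312.00800.

[5] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real, "Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies," arXiv:2603.01977.

[6] M. Rosenzweig, D. Slepčev, and L. Wang, "Wasserstein gradient flows of maximum mean discrepancy with energy kernels," arXiv:2608.01182.

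[7] F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini, "Sharp rates of MMD empirical estimation with power kernels," arXiv:2605.18497.

[8] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates, "Stationary MMD points," arXiv:2505.20754.

[9] T. J. Logarajah, J. Knoblauch, and L. Sharrock, "On the optimisation landscape of overparameterised weighted MMD," arXiv:2610.19861.

[10] I. Safran and O. Shamir, "Spurious local minima are common in two-layer ReLU neural networks," in *Proc. ICML*, 2018.

[11] N. S. Landkof, *Foundations of Modern Potential Theory*. Springer, 1972.

[12] R. W. Wilson, "SLODAR: Measuring optical turbulence altitude with a Shack-Hartmann wavefront sensor," *Mon. Not. R. Astron. Soc.*, vol. 337, 2002.

[13] D. J. Laidlaw et al., "Optimizing the accuracy and efficiency of optical turbulence profiling using adaptive optics telemetry for extremely large telescopes," arXiv:1901.05860.

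[14] T. Helin, S. Kindermann, J. Lehtonen, and R. Ramlau, "Atmospheric turbulence profiling with unknown power spectral density," arXiv:1707.02157.

## Appendix

### A. Proof for Theorem 1

*Proof.* We build the example in $B_2$ with total strength $2N+1$. Halving all lengths and normalizing the strengths then changes $f$ and $\zeta$ only by constant factors. The constants below are independent of $N$ and $m$. We take $N$ large, independently of $m$, and assume $\zeta\le N^{-2}$. For the altitude problem, intersect each disc with the first axis and take derivatives along that axis.

*Step 1: a reference model.* Let $s=1+N^{-1/2}$ and

$$y_1=(-s,0),\qquad y_2=0,\qquad y_3=(1,0),\qquad\nu=N\delta_{y_1}+N\delta_{y_2}+\delta_{y_3}.$$

Define

$$u=\frac{(1+s)^{4/3}-s^{4/3}-1}{2s^{4/3}},\qquad\mu_0=(N-u)\delta_{y_1}+(N+1+u)\delta_{y_2},\qquad\sigma_0=\mu_0-\nu .$$

Then $u\to2^{1/3}-1>1/4$ as $N\to\infty$, and $\|\sigma_0\|\le C$. The choice of $u$ makes

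$$P_{\sigma_0}(x)=u|x-y_1|^{4/3}-(1+u)|x|^{4/3}+|x-y_3|^{4/3}$$

take the same value at $y_1$ and $y_2$. Subtract this value and call the result $P_0$. Its gradient at $y_1$ is $(\beta(s),0)$, where

$$\beta(s)=\frac43\Big[\frac{(1+s)^{4/3}+s^{4/3}-1}{2s}-(1+s)^{1/3}\Big].$$

We have $\beta(1)=0$ and $\beta'(1)=\frac43(\frac23-2^{-2/3})>0$. Hence

$$cN^{-1/2}\le|\nabla P_0(y_1)|\le CN^{-1/2}. \tag{8}$$

Consequently there is an absolute $r\in(0,1/10)$ such that

$$P_0(y_1+h)\ge\tfrac18|h|^{4/3}-CN^{-1/2}|h|\qquad\text{for }|h|\le r.$$

Let $T=y_1+B_r$. For large $N$ it follows that

$$P_0\ge-CN^{-2}\ \text{ on }T,\qquad P_0\ge c\ \text{ on }\partial T. \tag{9}$$

Also $|P_0(z)|\le C|z|$ on $B_r$.

*Step 2: a constrained minimizer.* Minimize $f$ over the compact family

$$\mu=\sum_{j=1}^{m-1}a_j\delta_{x_j}+a\delta_z,\qquad x_j\in T,\quad z\in B_r,$$

with nonnegative strengths summing to $2N+1$. The family contains $\mu_0$. Let $\mu$ be a minimizer, and put $\gamma=\|\mu-\mu_0\|$.

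By (5), $\|\sigma\|\le C$, and so $\gamma\le C$. Lemma 1 then gives $\|\sigma\|^2\le\|\sigma_0\|^2+CN^{-2}$. Expanding the square and using $\int P_0\,d\mu_0=0$, we obtain

$$\gamma^2\le-2\int_TP_0\,d\mu+CN|z|+CN^{-2}. \tag{10}$$

Test $\mu-\mu_0$ against a cutoff that equals one on $B_r$ and vanishes on $T$. By (2),

$$|a-(N+1+u)|\le C\gamma. \tag{11}$$

In particular, $a\ge N/2$ and $\mu(T)>0$. If $z\ne0$, apply (3) to a bump of radius $|z|/2$ centered at $z$. This gives $a\le C\gamma|z|^{-2/3}$, so in all cases

$$N|z|\le CN^{-1/2}\gamma^{3/2}. \tag{12}$$

Insert (12) into (10) and use Young's inequality:

$$\gamma^2\le-4\int_TP_0\,d\mu+CN^{-2}. \tag{13}$$

By (9), $\gamma\le CN^{-1/2}$. By (12), $|z|\le CN^{-9/4}$, so $z$ is interior to $B_r$.

*Step 3: no layer of positive strength lies on $\partial T$.* Put $P=P_\sigma-H$. For $x\in\partial T$, the Cauchy-Schwarz inequality, (4) and (9) give

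$$P(x)-P(z)\ge P_0(x)-P_0(z)-C\gamma-C\zeta>0.$$

If $a_j>0$, strength can be moved between $x_j$ and $z$ in either direction. By (6), this forces $P(x_j)=P(z)$. Hence $x_j\notin\partial T$.

*Step 4: all layers are used.* Suppose that $\mu$ has fewer than $m-1$ distinct atoms in $T$. We can then move a small strength from $z$ to any point of $T$ without leaving the family. By (6), $P\ge P(z)$ on $T$. So every atom of $\mu$ in $T$ is an interior minimum of $P$.

Near an atom $x_j\ne y_1$, the function $P$ is a $C^2$ function minus $\mu(\{x_j\})|x-x_j|^{4/3}$, and it has no local minimum at $x_j$. Thus $y_1$ is the only atom in $T$, and $\nabla P(y_1)=0$.

The integral in (13) now vanishes, so $\gamma\le C/N$. An atom at $y_1$ contributes nothing to the gradient there. Hence (4), (11) and (12) give

$$|\nabla P_0(y_1)|=|\nabla P_0(y_1)-\nabla P(y_1)|\le C(\gamma+N|z|+\zeta)\le C/N.$$

For large $N$ this contradicts (8).

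*Step 5: conclusion.* The minimizer has $m$ distinct layers of positive strength, each interior to its disc. Every nearby model with the same total strength belongs to the family, so $\mu$ is a local minimizer of (1). No model layer lies within $1/2$ of $y_3$. Applying (3) to a bump at $y_3$ and using (5) gives $f\ge c$. Finally, fix $N$ and rescale. □

### B. Proof for Theorem 3

*Proof. Part 1.* Suppose that some $x_j$ is at distance at least $1/4$ from both true layers. Take a nonnegative test function that vanishes at $y_1,y_2$ and equals one at all such points of $B_1$. Its integral against $\sigma$ is at least $1/m$.

Otherwise, take a test function equal to one within $1/4$ of $y_1$ and zero within $1/4$ of $y_2$. Since $m$ is odd, its integral has modulus at least $1/(2m)$. In both cases (2) and (5) give the claim.

*Part 2.* Write $k=2n+1$ and $t=n/m$. Identify the plane with $\mathbb C$, and let $\Pi_r$ be the uniform probability measure on the $n$ points $re^{2\pi\mathrm il/n}$. Set

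$$\mu=(1-t)\delta_0+t\,\Pi_r,\qquad\nu=(1-t)\delta_0+\tfrac t2\big(\Pi_r+\theta\delta_0+(1-\theta)\Pi_1\big).$$

Thus $m-n$ model layers sit at the origin, and one sits at each vertex of the inner polygon.

By symmetry, $\nabla P_\sigma(0)=0$. At an inner vertex, $\nabla P_\sigma$ is radial, with component

$$\tfrac{2t}3\big[(\theta-q_n)r^{1/3}+(1-\theta)A\big],\qquad q_n=\frac1{2n}\sum_{l=1}^n\big|1-e^{2\pi\mathrm il/n}\big|^{4/3}.$$

The term $A$ comes from the outer polygon. It satisfies $|A|\le Cr$ for $r\le1/2$, because the potential of that polygon has zero gradient at the origin and bounded Hessian on $B_{1/2}$.

The numbers $|1-e^{2\pi\mathrm il/n}|^2$ have mean 2 and are at most 4. Hence $2^{-2/3}\le q_n\le2^{-1/3}$. For a small absolute $r$, some $\theta\in[1/2,9/10]$ therefore makes the radial component vanish.

Now move the model layers by small vectors $h_j$. In $f=\frac12\|\sigma\|^2$, the terms coupling different sites are smooth and have zero total gradient. They change by $O(\sum_j|h_j|^2)$. The term within an inner vertex equals $|h_j|^{4/3}/(2m^2)$. The terms within the origin sum to

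$$\tfrac12\|\mu'-(1-t)\delta_0\|^2+\frac{t\theta}{2m}\sum_{j:\,x_j=0}|h_j|^{4/3},$$

where $\mu'$ is the displaced central part of $\mu$. Since $4/3<2$, the model is a strict local minimizer.

The outer polygon carries true strength at least $t/20$ and no model strength. A cutoff around the unit circle gives $\eta\ge ct$ and, by (2), $\|\sigma\|\ge ct$. Finally, $t\ge k\varepsilon/3$. □

### C. Proof for Lemma 1

*Proof.* We have $|\widehat\Gamma(\xi)|^2=|\xi|^{-10/3}(1-\Theta(\xi))$, where

$$0\le\Theta(\xi)=1-\big(1+L^{-2}|\xi|^{-2}\big)^{-11/3}\le\min\{1,\ 4L^{-2}|\xi|^{-2}\}.$$

By Plancherel's theorem, we can choose $c_0$ so that

$$c_0\int|\Gamma*\sigma|^2dr=c_1\int|\widehat\sigma|^2(1-\Theta)\,|\xi|^{-10/3}d\xi\le\|\sigma\|^2.$$

The stated decomposition then holds with

$$Q(\sigma,\omega)=c_1\int\widehat\sigma\,\overline{\widehat\omega}\;\Theta\,|\xi|^{-10/3}d\xi+c_0\int(1-w)\,\langle\Gamma*\sigma,\Gamma*\omega\rangle\,dr .$$

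This form is positive semidefinite. Put $H(x)=Q(\sigma,\delta_x-\delta_0)$, and write $H=H_1+H_2$ according to the two integrals. Since $H(0)=0$, it suffices to bound derivatives.

For $n=1,2$, the Cauchy-Schwarz inequality gives

$$|\nabla^nH_1|\le C\|\sigma\|\Big(\int|\xi|^{2n-10/3}\,\Theta^2\,d\xi\Big)^{1/2}\le CL^{2/3-n}\|\sigma\|.$$

These derivatives are continuous by dominated convergence. Plancherel's theorem also gives

$$\|\nabla^3H_1\|_{L^2}\le C\|\sigma\|\sup_\xi|\xi|^{4/3}\Theta(\xi)\le CL^{-4/3}\|\sigma\|.$$

For $H_2$, let $\mathcal G_t$ be the planar heat kernel. Then

$$\Gamma=-c\int_0^\infty t^{5/6}e^{-t/L^2}\,\nabla^2\mathcal G_t\,dt.$$

The bound $|\nabla^{n+2}\mathcal G_t(r)|\le Ct^{-2-n/2}e^{-|r|^2/(8t)}$ yields $|\nabla^n\Gamma(r)|\le C|r|^{-1/3-n}$ for $n\le3$, uniformly in $L$. Since $\zeta\le1/2$, we have $D\ge8$. So for $x\in B_4$ and $n=1,2,3$,

$$|\nabla^nH_2(x)|\le C\|\sigma\|\,\|\nabla^n\Gamma\|_{L^2(|r|\ge D/2)}\le CD^{-1/3}\|\sigma\|.$$

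Together these estimates prove (4). □

### D. Proof for Lemma 2

*Proof.* Let $t_0=10^{-8}$. Choose a continuous nondecreasing function $p$ on $[0,\infty)$ that equals $0$ on $[0,t_0/2]$, equals $7/6$ on $[t_0,1/2]$, and equals $4/3$ on $[1,\infty)$. Define

$$g(t)=\frac13\exp\Big(\int_t^1\frac{p(u)}u\,du\Big),\qquad\Phi(t)=1+\int_t^1g(u)\,du.$$

Then $\Phi$ is $C^2$, decreasing and convex. It satisfies $\Phi(t)\le t^{-1/3}$, with equality for $t\ge1$. For $0<t\le1$,

$$g(t)\le\tfrac13\,2^{1/6}\,t^{-7/6}\le\tfrac12t^{-7/6},\qquad\Phi(t)\le3t^{-1/6}.$$

Set $K_\ell(x)=\ell^{-2/3}\Phi(|x|^2/\ell^2)$ and $\Lambda=\Phi(0)+15g(0)$.

First take $\ell=1$ and any $x,h$ with $|h|\le|x|$. Write $t=|x|^2$ and $s=|x+h|^2$, so that $s\le4t$. We have $\nabla K_1(x)=-2g(t)x$ and $\Delta K_1(x)=4(p(t)-1)g(t)$. Hence

$$\begin{aligned}S&:=K_1(x)+h\cdot\nabla K_1(x)-3|h|^2\Delta K_1(x)+|h|^2g(t)\\&=\Phi(t)+\Phi'(t)(s-t)+\big(14-12p(t)\big)g(t)|h|^2.\end{aligned}$$

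If $t\ge t_0$, the last term is nonpositive. Convexity then gives $S\le\Phi(s)\le\min\{s^{-1/3},\Lambda\}$.

If $t<t_0$, then $S\le\Phi(t)+15\,t\,g(t)$. This is at most $\Lambda$. For $t>0$ it is also at most

$$11\,t^{-1/6}\le(4t)^{-1/3}\le s^{-1/3}.$$

So $S\le\min\{s^{-1/3},\Lambda\}$ in all cases, with $s^{-1/3}=\infty$ when $s=0$.

For general $\ell$, apply this inequality to $x/\ell$ and $h/\ell$, and multiply by $\ell^{-2/3}$. It remains to check that $\ell^{-2}g(t)\ge\Phi(t)/27$ for $t=|x|^2/\ell^2$ and $|x|\le3$. If $t\ge1$, then

$$\ell^{-2}g(t)=\frac{\Phi(t)}{3|x|^2}\ge\frac{\Phi(t)}{27}.$$

If $t\le1$, then $g(t)\ge1/3$ and $g$ is nonincreasing, so $\Phi(t)\le1+g(t)\le4g(t)\le4\ell^{-2}g(t)$. □
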